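\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathsf{F}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{The Storage Cost of Capacity-Achieving Private Information Retrieval:\\
A Stronger Outer Bound, and a Vanishing Gap for Many Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least average storage $\alpha^*$ per database, measured in messages, that allows single-round private information retrieval of one of $K\geq2$ messages from $N\geq 2$ databases at the minimum download cost. No structure is imposed on the codes. Tian located $\alpha^*$ between $K-1+N^{-K}$ and $K$, and we improve both ends. A chain of pseudo messages gives an outer bound in which the term $N^{-K}$ is multiplied by a factor that always exceeds one and is at least $(K-1)(N-1)/(3+2\lceil\log_KN\rceil)$. For two messages, this determines $\alpha^*-1$ within a factor $O(\log N)$. We also construct capacity-achieving linear codes that store $K-1+(1+o(1))/(\log_2N-K)$ messages as $\log_2N-K\to\infty$. In this many-database regime the one-message gap therefore closes, and $\alpha^*=K-1+o(1)$.
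\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ databases, and no single database may learn which one. Sun and Jafar \cite{SJ} showed that the minimum download cost per database is
\begin{align}
\beta_0=\frac1N+\frac1{N^2}+\cdots+\frac1{N^K}.
\end{align}
Their code keeps all $K$ messages at every database. The price of smaller storage is understood for separately MDS-coded messages \cite{BU} and for uncoded storage \cite{AKT}, but much less is known when the storage code is arbitrary.

Tian \cite{Tian} examined the two extreme points of this unrestricted tradeoff and settled the one with minimum storage. At the other, where the download cost is $\beta_0$, his outer bounds place the minimum storage cost $\alpha^*$ in the interval
\begin{align}
K-1+N^{-K}\leq\alpha^*\leq K.\label{eqn:old}
\end{align}
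For $N=K=2$ he raised the lower end from $5/4$ to $4/3$ by a computer-assisted proof with pseudo messages, which he noted was hard to extend to other parameters. In that same case, linear codes need storage $3/2$ \cite{SJmulti}, whereas non-linear codes give $\alpha^*<1.44$ \cite{TSCshannon}. Guo, Zhou and Tian \cite{GZT} later tightened the tradeoff with an entropic linear program, and gave a capacity-achieving code with storage $K-\frac12$ for $N=2$. Their linear program does not improve (\ref{eqn:old}), as we check in Section \ref{sec:outer}. For $K\geq3$ we know of no earlier capacity-achieving code that saves more than half a message per database.

This work has two main results. The first is an outer bound for arbitrary codes and all $N,K\geq2$, which is strictly stronger than the lower bound in (\ref{eqn:old}). It recovers the value $4/3$ at $N=K=2$, and for $K=2$ it determines $\alpha^*-1$ within a factor $O(\log N)$. The proof develops the pseudo messages of \cite{Tian}, which are copies in the sense of Zhang and Yeung \cite{ZY}, into a Markov chain. Comparing one copy with many variables goes back to \cite{MMRV}, and repeated copying underlies the infinite families of non-Shannon inequalities in \cite{Matus,DFZ}.

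The second result is a capacity-achieving code whose storage cost exceeds $K-1$ by a vanishing amount when $N/2^K\to\infty$. In this regime, which includes every fixed $K$ as $N$ grows, the second extreme point is thus characterized within $o(1)$ instead of within one message. We do not close the gap when $N$ is small compared with $2^K$.

\section{Problem Definition}

\subsection{Codes and Costs}

We use the model of \cite{Tian}, with $N,K\geq2$, and write $[n]=\{1,\ldots,n\}$. The messages $W=(W_1,\ldots,W_K)$ are independent and uniform on $\mathcal X^L$. Database-$n$ holds a function $S_n\in\mathcal S_n$ of $W$. The user has a key $\F$, uniform on a finite set and independent of $W$. To retrieve $W_k$, it sends database-$n$ a query $Q_n^{[k]}$ determined by $(k,\F)$. The answer $A_n^{[k]}\in\mathcal Y^{\ell_n}$ is a function of $(Q_n^{[k]},S_n)$, and its length $\ell_n$ depends only on the query. There are two requirements:
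\begin{enumerate}
\item \textbf{Correctness:} $W_k$ is a function of $(A_{1:N}^{[k]},\F)$.
\item \textbf{Privacy:} for each $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.
\end{enumerate}
The storage cost and the download cost are
\begin{align}
\alpha=\frac1N\sum_{n}\frac{\log|\mathcal S_n|}{L\log|\mathcal X|},\qquad
\beta=\frac1N\sum_{n}\frac{\mathbb E(\ell_n)\log|\mathcal Y|}{L\log|\mathcal X|}.
\end{align}
Let $\alpha^*=\alpha^*(N,K)$ be the least $\alpha$ for which $(\alpha,\beta_0)$ is a limit of cost pairs of codes. Our constructions have $\beta=\beta_0$ exactly, so our bounds on $\alpha^*$ also hold for the infimum over exactly capacity-achieving codes.

\subsection{Entropic Conventions}

Entropies are measured in units of $L\log|\mathcal X|$. Thus $H(W_k)=1$, $\sum_nH(S_n)\leq N\alpha$, and $\sum_nH(A_n^{[k]}|\F)\leq N\beta$. If $(W,V)$ is independent of $\F$, then $H(A_n^{[k]}|V,\F)$ is the average, over the query distribution, of the conditional entropy given $V$ of the answer to a fixed query. By privacy it does not depend on $k$, and we write it as $H(A_n|V,\F)$. Two constants are used throughout:
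\begin{align}
\gamma=N\beta_0-1=\sum_{t=2}^KN^{1-t},\qquad c=(K-1)(N-1).
\end{align}
Note that $\beta_0-\gamma=N^{-K}$ and $\gamma<1/(N-1)$.

\section{Bounds at the Minimum-Download Extreme Point}

We state the outer bound first and the inner bound second.

\subsection{A Stronger Outer Bound for Arbitrary Codes}
\label{sec:outer}

In our notation, \cite[Theorem 2]{Tian} states that for $N\geq3$,
\begin{align}
\alpha+\left(N-1+(N-2)N^{K-1}\right)(\beta-\beta_0)\geq K-1+N^{-K}.\label{eqn:tian}
\end{align}
For an integer $R\geq1$, define
\begin{align}
\sigma_R=\sum_{i=1}^RiK^{i-1},\qquad
\kappa_R=\frac{K^R}{\max\left\{1+\gamma\sigma_R,\ \frac{K}{K-1}\gamma\sigma_R\right\}}.
\end{align}

\begin{theorem}
\label{thm:outer}
For $N,K\geq2$ and every $R\geq1$, every PIR code satisfies
\begin{align}
\alpha+N\left(c+(2R+1)\kappa_R\right)(\beta-\beta_0)\geq K-1+\kappa_RN^{-K}.\label{eqn:main}
\end{align}
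It also satisfies
\begin{align}
\alpha+(Nc-1)(\beta-\beta_0)\geq K-1+N^{-K}.\label{eqn:shannon}
\end{align}
\end{theorem}

The proof is outlined in Section \ref{sec:chain} and completed in Appendix \ref{app:B}. The substance of the theorem is (\ref{eqn:main}). The by-product (\ref{eqn:shannon}) needs no pseudo messages, and we record it because it implies (\ref{eqn:tian}). Indeed $\beta\geq\beta_0$, and for $N\geq3$ Bernoulli's inequality gives $c\leq1+(N-2)N^{K-2}$.

\begin{corollary}
\label{cor:outer}
For $N,K\geq2$,
\begin{align}
\alpha^*\geq K-1+N^{-K}\max\left\{\frac{K}{N\beta_0},\ \frac{(K-1)(N-1)}{3+2\lceil\log_KN\rceil}\right\}.\label{eqn:cor}
\end{align}
In particular, for two messages,
\begin{align}
1+\frac{N-1}{N^2\left(3+2\lceil\log_2N\rceil\right)}\leq\alpha^*(N,2)\leq1+\frac1N.\label{eqn:K2}
\end{align}
\end{corollary}

Since $N\beta_0<2$, the maximum in (\ref{eqn:cor}) always exceeds one. At $N=K=2$ the bound equals Tian's $4/3$, and we do not improve on that case. The upper bound in (\ref{eqn:K2}) comes directly from the code of \cite{TSC}.

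The linear program of \cite[Proposition 2]{GZT} cannot give such an improvement. Its variables $y_1(a,b)$ stand for the joint entropy, given $\F$, of $a$ stored contents and the answers of $b$ other databases. All its other variables are conditioned on at least one message. Give the latter their values in a symmetric, fully replicated, capacity-achieving code, and put
\[
y_1(a,b)=\min\{K,\ a(K-1+N^{-K})+b\beta_0\}.
\]
This function is monotone and submodular, with $y_1(0,b)=b\beta_0$ and $y_1(a,N-a)=K$ for $a\geq1$. All constraints involving $y_1$ are then met, so the program admits the point $(K-1+N^{-K},\beta_0)$.

\subsection{Closing the Gap for Many Databases}

\begin{theorem}
\label{thm:inner}
Let $K\geq2$, $m\geq2$ and $N\geq2^{m+K-1}$ be integers. Let $N'$ be the largest multiple of $2^{m+K-1}$ not exceeding $N$, and let $b=\lfloor N'(1-2^{-m})/m\rfloor$. Over every sufficiently large finite field of characteristic two, there is a linear PIR code with $\beta=\beta_0$ and
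\begin{align}
\alpha=K-\frac{N'(m-1)(b-1)}{N(N-1)}\leq K-1+\frac1m+\frac1{2^m}+\frac{2^{m+K+1}}N.\label{eqn:inner}
\end{align}
\end{theorem}

The code is described in Section \ref{sec:code} and verified in Appendix \ref{app:C}. For example, with three messages it gives $\alpha^*<2.49$ at $N=32$ (take $m=3$) and $\alpha^*<2.14$ at $N=1024$ (take $m=8$).

\begin{corollary}
\label{cor:inner}
Let $\Delta=\log_2N-K$. As $\Delta\to\infty$, uniformly in $K\geq 2$,
\begin{align}
K-1<\alpha^*\leq K-1+\frac1\Delta+O\left(\frac{\log\Delta}{\Delta^2}\right).
\end{align}
\end{corollary}

To see this, take $m=\lfloor\Delta-2\log_2\Delta\rfloor$, for which the last term of (\ref{eqn:inner}) is at most $2/\Delta^2$. Hence for no $K\geq2$ can the constant $K-1$ be raised in a lower bound that is valid for all $N$.

\section{An Outer Bound via a Chain of Pseudo Messages}
\label{sec:chain}

Near capacity, a database must store almost $K-1$ messages, plus whatever its content reveals about a single message. Each answer reveals about $N^{-K}$ on average, which explains (\ref{eqn:old}). We show that the stored content reveals considerably more than one answer does. The four lemmas below are proved in Appendix \ref{app:A}.

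\subsection{Auxiliary Quantities}

Define
\begin{align}
T&=\frac1K\sum_kH(A^{[k]}_{1:N}|W_k,\F),&
d_n&=\frac1K\sum_kH(A^{[k]}_{1:N}|A_n^{[k]},W_k,\F),\\
e_n&=\frac1K\sum_kI(S_n;W_k),&
\iota_n&=\frac1K\sum_kI(A_n;W_k|\F).
\end{align}
Let $\tau=T-\gamma$, and let $d,e,\iota$ be the averages of $d_n,e_n,\iota_n$ over $n$. The first lemma is the converse argument of \cite{SJ}, conditioned on a side variable; see \cite{CWJ} for this argument with dependent messages.

\begin{lemma}
\label{lem:SJ}
If $(W,Z)$ is independent of $\F$, then for every permutation $\pi$ of $[K]$,
\begin{align}
H(A_{1:N}^{[\pi_1]}|W_{\pi_1},Z,\F)\geq\frac1N\sum_nH(A_n|W_{\pi_1},Z,\F)\geq\sum_{t=2}^KN^{1-t}H(W_{\pi_t}|W_{\pi_1},\ldots,W_{\pi_{t-1}},Z).
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:basic}
We have $0\leq d\leq\tau\leq N(\beta-\beta_0)$, and
\begin{align}
\iota\geq N^{-K}+d-\left(1-\tfrac1N\right)\tau,\qquad \alpha\geq K-1+e-cd.
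\end{align}
\end{lemma}

\subsection{The Chain}

Fix a database $n$, and write $A=A_n^{[1]}$ and $X=(A,\F)$. Let $W'$ be such that $W$ and $W'$ are independent and identically distributed given $S_n$. Let $J,J'$ be uniform on $[K]$, with $(W,W')$, $\F$, $J$, $J'$ mutually independent. Put
\begin{align}
U_0=(J,W_J),\qquad U_1=(J',W'_{J'}).
\end{align}
Thus $U_0$ is a randomly selected message and $U_1$ is a pseudo message. Since $X$ is a function of $(S_n,\F)$, the triples $(X,S_n,U_0)$ and $(X,S_n,U_1)$ have the same distribution.

For $i\geq1$, draw $U_{i+1}$ from $P_{U_1|U_0,X}(\cdot|U_i,X)$ using fresh randomness. Given $X$, the sequence $U_0,U_1,\ldots$ is then a stationary Markov chain, and $W\leftrightarrow U_1\leftrightarrow U_{i+1}$ is a Markov string. Moreover, $J$ is independent of $(W,\F,U_1,U_2,\ldots)$. Define
\begin{align}
w=I(U_0;U_1),\qquad\theta=I(A;U_1|U_0,\F).
\end{align}
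Independence of the messages makes the chain forget $U_0$ at a geometric rate, up to errors controlled by $\theta$. Yet every $U_i$ carries information $\iota_n$ about the answer. The next lemma compares these two facts.

\begin{lemma}
\label{lem:chain}
For every $R\geq1$, $K^{R-1}\iota_n\leq w+\sigma_R\theta$.
\end{lemma}

The last lemma uses the retrieval constraints to bound $\theta$.

\begin{lemma}
\label{lem:theta}
We have $w\leq e_n/K$ and $\theta\leq\tau+\gamma(e_n-w)/(K-1)$.
\end{lemma}

\section{A Capacity-Achieving Code with Reduced Storage}
\label{sec:code}

As in \cite{TSC}, the coefficients in an answer are tied to the database by a sum constraint, and each message is absent from a fraction $1/N$ of the coded symbols. As in Construction-A of \cite{GZT}, a sum constraint lets a database store differences of messages. The difficulty is that our constraint lives in a space of dimension at most $\log_2N$, while each group of $N$ coded symbols must deliver $N-1$ independent desired symbols. We overcome it by splitting the messages into blocks. In each group the interference vanishes on one block, and on that block the databases can be queried differently.

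\subsection{Rows and Groups}

Let $G=\FF_2^{m+K-1}$, $g=|G|$, and $N'=sg$. Give the databases $n\leq N'$ labels $x_n\in G$, using each label $s$ times. The other databases are unlabeled. Let $\Omega=G\times[N]$, and call the elements of $\{0\}\times[g]$ \emph{idle}. They form a fraction $1/N$ of $\Omega$.

Each database has a fixed list of $P=|\Omega|^K$ \emph{rows}. A row $\rho$ carries a tuple $(\omega_1,\ldots,\omega_K)\in\Omega^K$. We write $y_j(\rho)\in G$ for the first component of $\omega_j$, and say that $\rho$ is \emph{idle at $j$} if $\omega_j$ is idle. An unlabeled database has one row for every tuple. A labeled database $n$ has $g$ rows for every tuple satisfying
\begin{align}
y_1(\rho)+\cdots+y_K(\rho)=x_n.\label{eqn:sum}
\end{align}

\begin{lemma}
\label{lem:groups}
For each $k$, the $NP$ rows can be partitioned into $P$ groups with the following properties. Each group has one row from every database, its rows agree in $(\omega_j)_{j\neq k}$, and exactly one of them is idle at $k$. Each value of $(\omega_j)_{j\neq k}$ occurs in $|\Omega|$ groups.
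\end{lemma}

The \emph{type} of a group is the tuple $v=(y_j)_{j\neq k}\in G^{K-1}$. Each type is shared by $h=P/g^{K-1}$ groups. For every $v\in G^{K-1}$, fix a binary $m\times(m+K-1)$ matrix $B_v$ of rank $m$ that annihilates the $K-1$ entries of $v$. These matrices do not depend on $k$.

\subsection{Storage and Answers}

Set
\begin{align}
L=(N-1)P,\qquad p=h(b-1),\qquad D=g^{K-1}mp=Pm(b-1).
\end{align}
Since $mb\leq N-1$, we have $L-D\geq P$. Let $\FF$ be a finite field of characteristic two with $|\FF|\geq N^2L$. Each message $W_j\in\FF^L$ is split into matrices $W_{j,v}\in\FF^{m\times p}$, $v\in G^{K-1}$, and a remainder $\bar W_j\in\FF^{L-D}$.

For every row $\rho$ of a database, the query specifies vectors $u_{\rho,v}\in\FF^p$ for $v\in G^{K-1}$, and $z_{\rho,j}\in\FF^{L-D}$ for $j\in[K]$. We require $z_{\rho,j}=0$ when $\rho$ is idle at $j$. The corresponding answer symbol is
\begin{align}
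A_\rho=\sum_{j=1}^K\Big(\sum_v\big(B_vy_j(\rho)\big)^{\top}W_{j,v}\,u_{\rho,v}+z_{\rho,j}^{\top}\bar W_j\Big).\label{eqn:answer}
\end{align}
If $\rho$ is idle at $j$, then $W_j$ does not appear in $A_\rho$. A row that is idle at every $j$ has $A_\rho=0$ and is not transmitted.

An unlabeled database stores everything. A labeled database $n$ stores
\begin{align}
\bar W_j\ \ (j\in[K]),\qquad W_{j,v}-W_{1,v}\ \ (j\geq2,\ v\in G^{K-1}),\qquad (B_vx_n)^{\top}W_{1,v}\ \ (v\in G^{K-1}).\label{eqn:store}
\end{align}
This suffices to compute (\ref{eqn:answer}), because by (\ref{eqn:sum}),
\begin{align}
\sum_j(B_vy_j)^{\top}W_{j,v}=\sum_{j\geq2}(B_vy_j)^{\top}(W_{j,v}-W_{1,v})+(B_vx_n)^{\top}W_{1,v}.
\end{align}

\subsection{Retrieval}

To retrieve $W_k$, the user forms the groups of Lemma \ref{lem:groups}. Call the queries \emph{aligned} if, in every group of type $v$, the rows share the same $u_{\rho,v'}$ for each $v'\neq v$, and the same $z_{\rho,j}$ for each $j\neq k$. The vectors $u_{\rho,v}$ may differ within the group, and we call them \emph{free}.

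In such a group $B_vy_j=0$ for all $j\neq k$, so the undesired messages contribute the same value to all $N$ symbols. That value is the symbol of the row that is idle at $k$. Subtracting it in every group leaves $(N-1)P=L$ linear forms in $W_k$, one for each row that is not idle at $k$. Write their coefficient matrix as $[E\ \ \bar E]$. Here $E\in\FF^{L\times D}$ acts on the blocks $W_{k,v}$ and depends only on the $u$'s, and $\bar E$ has the rows $z_{\rho,k}^{\top}$.

Zero-error retrieval needs this matrix to be invertible for every key. Simply discarding the bad keys could violate privacy, and the next lemma avoids doing so.

\begin{lemma}
\label{lem:sample}
For each $k$ there is a distribution on aligned $u$'s, with rational probabilities, such that $E$ always has rank $D$, and the vectors $u_{\rho,v}$ sent to any one database are independent and uniform.
\end{lemma}

Appendix \ref{app:C} proves Lemmas \ref{lem:groups} and \ref{lem:sample}, and then chooses the $z$'s.

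\section{Conclusion}

A chain of pseudo messages strengthens the lower bound $K-1+N^{-K}$ for all $N,K\geq2$, and for two messages it gives the excess storage $\alpha^*-1$ within a logarithmic factor. When $N/2^K\to\infty$, almost all of the one-message saving permitted by Tian's bound is attained by linear codes at exactly the PIR capacity. It remains open whether a comparable saving is possible for $K$ much larger than $\log_2N$, and whether the logarithm in (\ref{eqn:K2}) can be removed.

\appendix

\section{Proof of Lemmas \ref{lem:SJ}--\ref{lem:theta}}
\label{app:A}

For a permutation $\pi$, write $V_t=(W_{\pi_1},\ldots,W_{\pi_t})$.

\begin{proof}[Proof of Lemma \ref{lem:SJ}]
Let $f_t=\frac1N\sum_nH(A_n|V_t,Z,\F)$. A joint entropy is at least the average of the individual entropies, which gives the first inequality. For $2\leq t\leq K$, subadditivity and correctness give
\begin{align}
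Nf_{t-1}&\geq H(A_{1:N}^{[\pi_t]}|V_{t-1},Z,\F)\notag\\
&=H(W_{\pi_t}|V_{t-1},Z)+H(A_{1:N}^{[\pi_t]}|V_t,Z,\F)\geq H(W_{\pi_t}|V_{t-1},Z)+f_t.
\end{align}
Iterating this relation, with $f_K=0$, gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
By correctness,
\begin{align}
1+T=\frac1K\sum_kH(A^{[k]}_{1:N}|\F)\leq\sum_nH(A_n|\F)\leq N\beta,\label{eqn:T}
\end{align}
so $\tau\leq N(\beta-\beta_0)$. By the chain rule, $T-d$ is the average of $H(A_n|W_k,\F)$ over $n$ and $k$. Lemma \ref{lem:SJ} with constant $Z$ gives $T-d\geq\gamma$, that is, $d\leq\tau$. Using (\ref{eqn:T}) again,
\begin{align}
\iota=\frac1N\sum_nH(A_n|\F)-(T-d)\geq\frac{1+T}N-T+d=N^{-K}+d-\left(1-\tfrac1N\right)\tau.
\end{align}
For $j\neq k$, correctness and then privacy give
\begin{align}
H(W_j|S_n,W_k)&\leq\sum_{n'\neq n}H(A^{[j]}_{n'}|S_n,W_k,\F)=\sum_{n'\neq n}H(A^{[k]}_{n'}|S_n,W_k,\F)\notag\\
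&\leq(N-1)H(A^{[k]}_{1:N}|A_n^{[k]},W_k,\F).
\end{align}
Since $S_n$ is a function of $W$, it follows that
\begin{align}
H(S_n)&=I(S_n;W_k)+K-1-H(W|S_n,W_k)\notag\\
&\geq I(S_n;W_k)+K-1-c\,H(A^{[k]}_{1:N}|A_n^{[k]},W_k,\F).
\end{align}
Averaging over $n$ and $k$ gives $\alpha\geq K-1+e-cd$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $a_i=I(U_0;U_i|\F)$, so that $a_1=w$. By the Markov property and stationarity, for $l\geq1$,
\begin{align}
I(A;U_l|U_{0:l-1},\F)\leq H(U_l|U_{l-1},\F)-H(U_l|U_{l-1},X)=\theta.
\end{align}
Summing over $l\leq i$ gives $I(A;U_i|U_0,\F)\leq i\theta$, and hence
\begin{align}
I(U_0,A;U_i|\F)\leq a_i+i\theta.\label{eqn:step}
\end{align}
For $i\geq1$ we now have
\begin{align}
Ka_{i+1}&=\sum_kI(W_k;U_{i+1}|\F)\notag\\
&\stackrel{(a)}{\leq}I(W;U_{i+1}|\F)=I(A;U_{i+1}|\F)+I(W;U_{i+1}|X)\notag\\
&\stackrel{(b)}{\leq}I(A;U_{i+1}|\F)+I(U_1;U_{i+1}|X)=I(U_1,A;U_{i+1}|\F)\notag\\
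&\stackrel{(c)}{=}I(U_0,A;U_i|\F)\leq a_i+i\theta.\label{eqn:contract}
\end{align}
Here $(a)$ holds because the messages are independent given $\F$, and the equality after it because $A$ is a function of $(W,\F)$. Step $(b)$ is data processing given $X$, and $(c)$ is stationarity.

Multiplying (\ref{eqn:contract}) by $K^{i-1}$ and summing over $i<R$ yields
\[
K^{R-1}a_R\leq w+\theta\sum_{i=1}^{R-1}iK^{i-1}.
\]
Finally, stationarity and (\ref{eqn:step}) give $\iota_n=I(A;U_0|\F)=I(A;U_R|\F)\leq a_R+R\theta$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
Let $w_t$ be the average of $I(W_{\pi_t};U_1|V_{t-1})$ over all permutations $\pi$. Then $w_1=w$, and
\begin{align}
\sum_{t=1}^Kw_t=I(W;U_1)=I(S_n;U_1)=I(S_n;U_0)=e_n.
\end{align}
The messages are independent, so $I(W_{\pi_t};U_1|V_{t-1})=I(W_{\pi_t};U_1,V_{t-1})$. Averaging over $\pi$ shows that $w_t$ is non-decreasing in $t$. In particular $w\leq e_n/K$.

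The pair $(W,U_1)$ is independent of $\F$. Privacy, followed by Lemma \ref{lem:SJ} with $Z=U_1$ averaged over $\pi$, therefore gives
\begin{align}
\theta&=\frac1K\sum_kI(A_n^{[k]};U_1|W_k,\F)\leq\frac1K\sum_kI(A_{1:N}^{[k]};U_1|W_k,\F)\notag\\
&\leq T-\sum_{t=2}^KN^{1-t}(1-w_t)=\tau+\sum_{t=2}^KN^{1-t}w_t.
\end{align}
The weights $N^{1-t}$ decrease and the $w_t$ do not. By Chebyshev's sum inequality, the last sum is at most $\gamma(e_n-w)/(K-1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:outer} and Corollary \ref{cor:outer}}
\label{app:B}

We use the estimate $\sigma_R\leq R\sum_{i=1}^RK^{i-1}\leq2RK^{R-1}$.

\begin{proof}[Proof of Theorem \ref{thm:outer}]
Lemmas \ref{lem:chain} and \ref{lem:theta} give
\begin{align}
K^{R-1}\iota_n\leq\sigma_R\tau+w+\frac{\gamma\sigma_R}{K-1}(e_n-w).
\end{align}
The right side is affine in $w\in[0,e_n/K]$, so it is at most
\begin{align}
\sigma_R\tau+e_n\max\left\{\frac{\gamma\sigma_R}{K-1},\ \frac{1+\gamma\sigma_R}K\right\}=\sigma_R\tau+\frac{K^{R-1}}{\kappa_R}e_n.
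\end{align}
Thus $e_n\geq\kappa_R(\iota_n-2R\tau)$. By Lemma \ref{lem:basic}, $\iota\geq N^{-K}-\tau$ and $d\leq\tau$. Averaging over $n$, we obtain
\begin{align}
\alpha\geq K-1+e-cd\geq K-1+\kappa_RN^{-K}-\left(c+(2R+1)\kappa_R\right)\tau,
\end{align}
and $\tau\leq N(\beta-\beta_0)$ gives (\ref{eqn:main}).

For (\ref{eqn:shannon}), use instead the data processing inequality $e\geq\iota$. Since $c\geq1$ and $d\leq\tau$, Lemma \ref{lem:basic} gives
\begin{align}
\alpha\geq K-1+N^{-K}-(c-1)d-\left(1-\tfrac1N\right)\tau\geq K-1+N^{-K}-\left(c-\tfrac1N\right)\tau,
\end{align}
and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:outer}]
Inequality (\ref{eqn:main}) is preserved under limits, so $\alpha^*\geq K-1+\kappa_RN^{-K}$ for every $R$. Since $\gamma\leq K-1$, we have $\kappa_1=K/(1+\gamma)=K/(N\beta_0)$. In general,
\begin{align}
\frac1{\kappa_R}\leq K^{-R}+\frac{\gamma\sigma_R}{(K-1)K^{R-1}}\leq K^{-R}+\frac{2R}c.
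\end{align}
For $R=1+\lceil\log_KN\rceil$ we have $K^R\geq KN\geq c$, and so $\kappa_R\geq c/(2R+1)$. This proves (\ref{eqn:cor}) and the lower bound in (\ref{eqn:K2}).

For $K=2$, the capacity-achieving code of \cite{TSC} has messages $(W_k[1],\ldots,W_k[N-1])$, padded with $W_k[0]=0$. The possible answers of database $n\in\mathbb Z_N$ are $W_1[i]+W_2[n-i]$, $i\in\mathbb Z_N$. Storing all the answers except the identically zero one takes $N^2-1$ symbols in total, so $\alpha=1+1/N$.
\end{proof}

\section{Proof of Theorem \ref{thm:inner}}
\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:groups}]
Fix $(\omega_j)_{j\neq k}$. Every database has $gN=|\Omega|$ rows with these entries. We count those that are idle at $k$. Each of the $s$ databases with label $\sum_{j\neq k}y_j$ has $g^2$, the other labeled databases have none, and each unlabeled database has $g$. The total is $sg^2+(N-N')g=|\Omega|$. Place these rows in $|\Omega|$ different groups. Then distribute the remaining rows of each database over the groups that still lack a row from it.
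\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Draw the shared vectors independently and uniformly, and condition on their values. Let $\mathbf u_n$ collect the free vectors of database $n$. Let $E_{-n}$ be $E$ without the rows of database $n$; it does not depend on $\mathbf u_n$.

\emph{Step 1: for each $n_0$, some $D\times D$ minor of $E_{-n_0}$ is a non-zero polynomial in the free vectors.}
Fix a type $v$. Every non-zero vector of $\FF_2^m$ equals $B_vx_n$ for exactly $N'2^{-m}$ labeled databases. Identify $\FF_2^m$ with the field of order $2^m$, and let $\xi$ be a primitive element. List the $N'(1-2^{-m})$ labeled databases with $B_vx_n\neq0$ so that $B_vx_n$ runs cyclically through $1,\xi,\xi^2,\ldots$. Any $m$ consecutive powers of $\xi$ form a basis of $\FF_2^m$, and hence of $\FF^m$. Cutting the list gives $b$ disjoint sets of $m$ databases, each providing a basis, and at least $b-1$ of them avoid $n_0$.

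In each of the $h$ groups of type $v$, select the rows of these $b-1$ sets of databases. This gives $p$ sets of $m$ rows. By (\ref{eqn:sum}), a selected row $\rho$ of database $n$ has $B_vy_k(\rho)=B_vx_n\neq0$. It is therefore not idle at $k$, and it occurs in $E_{-n_0}$. Its coefficients on block $v$ are $B_vx_n\otimes u_{\rho,v}$, which are linear in its free vector. Its coefficients on all other blocks are constants.

Over all types we have selected $D$ rows. The degree-$D$ part of their determinant is the determinant of the block-diagonal matrix with rows $B_vx_n\otimes u_{\rho,v}$. Setting $u_{\rho,v}$ to the $i$-th unit vector on the $i$-th set of rows, for $i\in[p]$, makes every diagonal block invertible. The minor is thus a non-zero polynomial of degree $D$.

\emph{Step 2: restoring uniform marginals.}
Let $\mathcal G$ be the event that every $E_{-n}$ has rank $D$. For uniform free vectors, the Schwartz--Zippel lemma and a union bound give
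\[
\Pr(\mathcal G)\geq1-ND/|\FF|\geq1-1/N.
\]
Let $\nu$ be the uniform distribution conditioned on $\mathcal G$. Let $\nu_n$ be its marginal on $\mathbf u_n$, and let $\mu_n$ be the uniform distribution of $\mathbf u_n$. Then $\nu_n\leq\frac N{N-1}\mu_n$ pointwise, so
\begin{align}
\nu_n'=N\mu_n-(N-1)\nu_n
\end{align}
is a probability distribution.

Draw the free vectors from $\nu$, choose $n_0\in[N]$ uniformly and independently, and replace $\mathbf u_{n_0}$ by an independent sample from $\nu'_{n_0}$. The matrix $E_{-n_0}$ is unchanged, so $E$ has rank $D$. Each $\mathbf u_n$ now has distribution $(1-\frac1N)\nu_n+\frac1N\nu'_n=\mu_n$, whatever the values of the shared vectors. A database has one row in each group, so it receives each shared vector exactly once. All of its $u$'s are therefore independent and uniform. Every probability used is rational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
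Draw the $u$'s as in Lemma \ref{lem:sample}.

\emph{Correctness.} We seek $\bar E_0\in\FF^{L\times(L-D)}$ such that $[E\ \ \bar E_0]$ is invertible, and the rows of $\bar E_0$ belonging to each database are linearly independent. Each of these $N+1$ conditions can be met separately, because $E$ has rank $D$ and a database has at most $P\leq L-D$ rows. Each is then ensured by the non-vanishing of a non-zero polynomial of degree at most $L$. Since $(N+1)L<|\FF|$, some $\bar E_0$ meets them all, and we fix one for each $E$.

Following the precoding idea of \cite{SJT}, set $\bar E=\bar E_0\Gamma$, where $\Gamma$ is an independent, uniformly random invertible matrix. This defines the vectors $z_{\rho,k}$. Independently for each $j\neq k$, assign a uniformly random linearly independent family of vectors in $\FF^{L-D}$ to the groups that are not idle at $j$, of which there are at most $P$. Use the vector of a group as $z_{\rho,j}$ in all its rows. The queries are aligned and $[E\ \ \bar E]$ is always invertible, so $W_k$ is recovered without error.

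\emph{Privacy.} The rows of a database are fixed in advance, and its $u$'s are independent and uniform. Given the $u$'s, its $K$ families $(z_{\rho,j}:\rho\text{ not idle at }j)$ are independent, and each is uniform among linearly independent families. For $j=k$ this holds because the invertible matrices act transitively on such families. This description of the query distribution does not involve $k$. All probabilities are rational, so a uniform key on a finite set can generate the queries.

\emph{Download cost.} By Lemma \ref{lem:groups}, exactly $PN^{1-K}$ groups are idle at every $j\neq k$. Each contains one row that is not transmitted, and there are no other such rows. Hence
\begin{align}
\beta=\frac{NP-PN^{1-K}}{N(N-1)P}=\frac{1-N^{-K}}{N-1}=\beta_0.
\end{align}

\emph{Storage cost.} The list (\ref{eqn:store}) has $KL-g^{K-1}(m-1)p=KL-P(m-1)(b-1)$ symbols. Averaging over the $N'$ labeled and $N-N'$ unlabeled databases gives the equality in (\ref{eqn:inner}). Finally, $b-1\geq N'(1-2^{-m})/m-2$ and $N'\geq N-g$, so
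\begin{align}
K-\alpha\geq\left(1-\frac1m\right)\left(1-\frac1{2^m}\right)\left(1-\frac gN\right)^2-\frac{2m}N\geq1-\frac1m-\frac1{2^m}-\frac{2g+2m}N.
\end{align}
Since $2g+2m\leq2^{m+K+1}$, the inequality in (\ref{eqn:inner}) follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' in \emph{Proc. FOCS}, 1995.
\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{BU} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{AKT} M. A. Attia, D. Kumar, and R. Tandon, ``The capacity of private information retrieval from uncoded storage constrained databases,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{Tian} C. Tian, ``On the storage cost of private information retrieval,'' arXiv:1910.11973, 2019.
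\bibitem{SJmulti} H. Sun and S. A. Jafar, ``Multiround private information retrieval: Capacity and storage overhead,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{TSCshannon} C. Tian, H. Sun, and J. Chen, ``A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems,'' arXiv:2301.02155, 2023.
\bibitem{GZT} T. Guo, R. Zhou, and C. Tian, ``New results on the storage-retrieval tradeoff in private information retrieval systems,'' arXiv:2008.00960, 2020.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, 2002.
\bibitem{Matus} F. Mat\'u\v{s}, ``Infinitely many information inequalities,'' in \emph{Proc. ISIT}, 2007.
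\bibitem{DFZ} R. Dougherty, C. Freiling, and K. Zeger, ``Non-Shannon information inequalities in four random variables,'' arXiv:1104.3602, 2011.
\bibitem{TSC} C. Tian, H. Sun, and J. Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{CWJ} Z. Chen, Z. Wang, and S. A. Jafar, ``The asymptotic capacity of private search,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{SJT} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\end{thebibliography}

\end{document}
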